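# Minimax Sub-sampling Rates for VC Classes with a Limited Number of Pilots

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sub-sampling designs are usually derived for regular models, given a consistent pilot estimate. We drop both assumptions and charge for the pilots. Independent records are filtered in $K\ge2$ stages, and the rule used in a stage may depend on the response and on everything kept earlier. Consider a binary class of VC dimension $d$ whose best error is at most a known $\nu$. We show that the minimax number of records that must be kept to reach expected excess error $\Delta$ is, up to logarithmic factors,
$$
d\left(\frac{\bar\nu^2}{\Delta^2}+\min_{p+q=K+1}\Big\{\Delta^{-1/p}+\frac{\bar\nu^{\,1-1/q}}{\Delta}\Big\}\right),\qquad \bar\nu=\max(\nu,\Delta).
$$
The upper bound holds for every class, with a loss polynomial in $K\log(1/\Delta)$. The lower bound holds for a worst-case class, with $K$ fixed, $d$ large enough and $\Delta$ small enough. The design is not claimed to be computationally efficient. Its output may lie outside the class, and we show that this is necessary in general. The upper bound extends to regression with bounded convex losses.

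## 1 Introduction

A data set that is too large to store or to fit is often replaced by a sub-sample. Ting and Brochu [15] gave a general recipe for choosing it: fit a pilot, estimate the influence function, and keep each record with probability proportional to the size of its influence. They proved this asymptotically optimal among regularized Poisson designs, for a differentiable functional and a uniformly consistent pilot.

Their goal was a method for general machine learning models, and for such models three questions remain. How much can sub-sampling gain without regularity? What do the pilots cost? How many pilots are needed?

We answer these questions in the minimax sense, up to logarithms, for classification with i.i.d. records. A design has $K$ stages, of which the first $K-1$ are pilots. Every kept record is counted, and discarded records are never seen. Let the model have VC dimension $d$ and best error at most a known $\nu$. For a target excess error $\Delta$, put $\bar\nu=\max(\nu,\Delta)$ and
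$$
M_K=\frac{\bar\nu^2}{\Delta^2}+\min_{p+q=K+1}\Big\{\Delta^{-1/p}+\frac{\bar\nu^{\,1-1/q}}{\Delta}\Big\},\tag{1}
$$
where $p$ and $q$ are positive integers.

For every class and every $K\ge2$, it suffices to keep $dM_K$ records out of $d\bar\nu/\Delta^2$, up to factors polynomial in $K\log(1/\Delta)$. The second number is what a fit to *all* the records needs in the worst case [5, 12]. Conversely, for fixed $K$, large enough $d$ and small enough $\Delta$, there is a class for which every $K$-stage design must keep order $dM_K$ records, however many it reads.

| Case | Order of $M_K$ |
|---|---|
| $K=2$ | $\bar\nu^2/\Delta^2+1/\Delta$ |
| $K=3$ | $\bar\nu^2/\Delta^2+\bar\nu^{1/2}/\Delta$ |
| $K=4$ | $\bar\nu^2/\Delta^2+\bar\nu^{2/3}/\Delta+\Delta^{-1/2}$ |
| $K\ge2\log_2(1/\Delta)+1$ | $\bar\nu^2/\Delta^2$ |
| $\nu\le\Delta$ | $\Delta^{-1/\lceil K/2\rceil}$ |

Up to logarithms, the results say the following.

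- If $\Delta\le\nu^2$, one pilot gives the worst-case accuracy of the full data from a fraction $\nu$ of the records.
- With one pilot, the minimax rate is attained by a design that does not look at a record's response when deciding whether to keep it.
- When $\nu$ is small, the pilots dominate the cost and further pilots change its exponent. Without noise the exponent improves only at every second stage. With noise the even stages can help too.
- These gains require leaving the model. For some classes, an estimator that returns a member of the class needs as many records under any design as under uniform sampling. This includes the weighted plug-in estimator.

### 1.1 Related work

Local case-control sampling [6], optimal sub-sampling for logistic regression [16] and influence sampling [15] are analyzed asymptotically, in regular models. Kolossov, Montanari and Tandon [10] show that unbiased influence sampling can be far from optimal. They and Cui and Lu [4] also obtain high-dimensional asymptotics for linear models. Our results are finite-sample and distribution-free.

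The closest work is by Balcan and Hanneke [1]. They prove that $\tilde\Theta(d\nu^2/\Delta^2)$ class-conditional queries are necessary and sufficient, which corresponds to the first term of (1). Their learner is fully sequential and sees all the unlabeled data for free. Hanneke [9] attains the same leading term with ordinary label queries, by a sequential algorithm that isolates a region of high variance and fits it separately. We also use that idea. Our case $K=2$ obtains this leading term, up to logarithms, from two batches of labels. The lower bound for the first term uses the standard construction from active learning [2].

Our voting step is the boost-by-majority scheme of Freund [7], which grew out of Schapire's three-classifier construction [14]. The noiseless upper bound is essentially theirs. Trade-offs between rounds and samples have been studied for multi-distribution learning [8], and between rounds and oracle calls for boosting [11]. Those are different access models.

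To our knowledge, the dependence on $K$ under noise, the design attaining it, and the matching lower bound for staged sub-sampling are new.

## 2 Influence functions and staged designs

Records $(x,y)\in\mathcal X\times\{0,1\}$ are i.i.d. from an unknown $P$. Write $\mathrm{err}(h)=P(h(X)\ne Y)$ and $P_y(B)=P(X\in B,\,Y=y)$. The model $\mathcal H$ is a set of classifiers with VC dimension at most $d$, where $d\ge1$. Classes are taken to be countable, to avoid questions of measurability.

### 2.1 Influence on a comparison

The minimizer of the error need not have an influence function, but each comparison $\mathrm{err}(h)-\mathrm{err}(h')$ does. Its influence $\psi$ is the centered difference of the two losses. If both errors are $O(\nu)$, then $\mathbb E\psi^2$ and $\mathbb E|\psi|$ are both $O(\nu)$. Uniform sampling of $m$ records gives variance $\mathbb E\psi^2/m$, whereas sampling proportionally to $|\psi|$ gives $(\mathbb E|\psi|)^2/m$. This suggests that $\nu^2/\Delta^2$ records can do the work of $\nu/\Delta^2$.

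That design, however, concentrates on the set where $h$ and $h'$ disagree. As the pair varies, these sets may cover the whole space. The pilots must find a small region containing the disagreements that matter. The second term of (1) is the cost of finding it.

### 2.2 Staged designs

A *filter* consists of a function $\pi(x,y)\in[0,1]$, a length and a quota. It reads as many fresh records as its length and accepts each independently with probability $\pi(x,y)$. It keeps the accepted records, with their positions, until its quota is filled. Nothing else is observed.

In a *$K$-stage design*, each stage runs finitely many filters. They are chosen at the start of the stage, possibly at random, from the observations of earlier stages. After stage $K$ the design outputs a classifier $\hat h$, which need not lie in $\mathcal H$.

The design *keeps at most $m$* records if its quotas always sum to at most $m$. It *reads at most $n$* if its lengths always sum to at most $n$. We require $n<\infty$. A uniform pilot followed by capped Poisson sampling is a two-stage design.

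A design *achieves $(\nu,\Delta)$* if
$$
\mathbb E\,\mathrm{err}(\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}(h)+\Delta
$$
for every $P$ under which some member of $\mathcal H$ has error at most $\nu$.

## 3 Sampling design and estimation from samples

The design has three components: estimates of probabilities from a filter, a procedure that finds an influential region, and a schedule for the stages.

We describe it when $\Delta\le\nu$, $\Delta\le1/2$ and $J=\nu/\Delta$ is a power of two. Let $\varepsilon=1/M_K$, and let $(p,q)$ attain the minimum in (1). Then
$$
\varepsilon J^2\le1,\qquad \varepsilon^p\le\Delta,\qquad(\varepsilon J)^q\le\nu,\qquad p+q=K+1.\tag{2}
$$
If $q=1$, then $\varepsilon\le\Delta$, so (2) also holds for $(p,q)=(1,K)$. We therefore take $q\ge2$. Put
$$
L=\lceil\log_2(K/\Delta)\rceil+2,\qquad \lambda=2^{1/(4L)}<1.05,\qquad \Lambda=C_0dL^3,
$$
where $C_0$ is a large absolute constant.

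### 3.1 Estimation from samples

A *request* on $A\subseteq\mathcal X$ for label $y$ at *resolution* $\rho\in[\Delta^2,1]$ is the filter that reads $N=\lceil\Lambda/\rho\rceil$ records and keeps those in $A\times\{y\}$. Its quota is set in Appendix A. For $B\subseteq A$, let $\hat P_y(B)$ be the number of kept records in $B$, divided by $N$.

For $k\ge1$, a *$k$-set* is either $\mathcal X$ or a difference $V\setminus V'$. Here $V$ and $V'$ are unions of sets of the form $\{h=0\}$ or $\{h=1\}$ with $h\in\mathcal H$, and at most $k$ such sets are used in total. A request is *accurate on* $W\subseteq A$ if, for all $k$ and all $k$-sets $B$,
$$
\Big|\sqrt{\hat P_y(W\cap B)}-\sqrt{P_y(W\cap B)}\Big|\le\frac{\sqrt{k\rho}}{30L}.\tag{3}
$$

**Lemma 1.** *If $W$ is chosen independently of the records that a request reads, then the request is accurate on $W$ with probability at least $1-2^{-10L}$. In that case, for every $k$-set $B$ and every $s\ge k\rho/3$,*
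$$
\lambda^{-1}\le\frac{\hat P_y(W\cap B)+s}{P_y(W\cap B)+s}\le\lambda.\tag{4}
$$

### 3.2 Finding the influential region

Suppose that label $y$ is rare on a set $W$. Write $\alpha=P_y(W\cap\cdot)$ and $\beta=P_{1-y}(W\cap\cdot)$. We want a small $U\subseteq W$ outside of which no member of $\mathcal H$ does much better than the constant prediction $1-y$.

A greedy cover of the rare records would overfit. We therefore repeat the cover on $L$ independent samples, tightening the criterion slightly each time. All these samples are drawn in one stage.

Fix $\mu,\rho\in[\Delta,1]$. On a set containing $W$, place $L$ requests for label $y$ at resolution $\mu$ and $L$ requests for label $1-y$ at resolution $\rho$. They give estimates $\hat\alpha_i,\hat\beta_i$ for $i=1,\dots,L$. Define
$$
a_i(B,k)=\hat\alpha_i(B)+k\mu,\qquad b_i(B,k)=\hat\beta_i(B)+k\rho,\qquad\gamma_i=2^{i/L}.
$$
Call the pair $(B,k)$ *$i$-good* if
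$$
a_i(B,k)\ge2\gamma_ik\mu\qquad\text{and}\qquad b_i(B,k)\le\frac8{\gamma_i}\big(a_i(B,k)+k\rho\big).
$$
Start with $V_0=\emptyset$. At step $i$, find the largest $k_i\ge0$ for which some union $V$ of $k_i$ sets $\{h=y\}$ makes $(V\setminus V_{i-1},k_i)$ $i$-good. Repeated sets are allowed. If $k_i=0$, stop and return $U=W\cap V_{i-1}$. Otherwise put $V_i=V_{i-1}\cup V$. If the procedure has not stopped by step $L$, return $\emptyset$.

**Lemma 2.** *Suppose that, at each step $i$, the two requests used are accurate on $W\setminus V_{i-1}$. Then the procedure stops by step $L$, and*

(a) $\alpha(R\setminus U)\le\frac12\beta(R\setminus U)+4\mu$ *for every $R=\{h=y\}$ with $h\in\mathcal H$;*

(b) $\beta(U)\le30\,\alpha(W)\,(1+\rho/\mu)$.

Part (a) does not involve $\rho$. A coarse sample of the common label makes $U$ larger, but does not make it miss anything important. Later stages can shrink it.

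### 3.3 Pilot stages

Every $x$ carries two counts $c_0,c_1$, initially zero. The count $c_y$ is the number of votes cast against label $y$ at $x$. An *open cell* is the set of points with a given pair of counts, both below $p$. At the start of stage $s$, the open cells have $c_0+c_1=s-1$. Stages $s=1,\dots,K-1$ do two things.

**Voting.** Let $\rho_c=\max(\Delta,\varepsilon^{c+1})$. On each open cell $C$, request each label $y$ at resolution $\rho_{c_y}$. Choose $h\in\mathcal H$ with
$$
\hat P_y(C\cap\{h\ne y\})\le2(\nu+\rho_{c_y})\qquad\text{for }y=0,1,\tag{5}
$$
or any $h$ if there is none. Each $x\in C$ receives a vote against $1-h(x)$. If $c_y=p-1$ on $C$, then $W=C\cap\{h\ne y\}$ reaches $p$ votes against $y$. We call $W$ a *closed set with rare label $y$*. It takes no further part in the voting.

**Shrinking.** Let $W$ be closed in stage $s_0$. For each *scale* $g\in\{1,2,4,\dots,J\}$, put $U_g^{s_0-1}=W$. In each stage $s=s_0,\dots,K-1$, apply Section 3.2 to the set $U_g^{s-1}$ with
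$$
\mu=\nu/g,\qquad\rho=r_{s,g}:=\max\big(\Delta,\ \varepsilon(\varepsilon g)^{s-p}\big),
$$
and call the result $U_g^s$. For $s>s_0$ the requests are placed on $U_g^{s-1}$. For $s=s_0$ they are placed on the parent cell $C$, which is known when the stage begins. Write $U_g=U_g^{K-1}$.

### 3.4 Final stage

Put $\sigma_g=g\Delta^2/\nu$, and let $T$ be the union of the cells that are still open. Request both labels on $T$ at resolution $\sigma_1$. On $T$, use a member of $\mathcal H$ with the smallest estimated error there.

On a closed set $W$ with rare label $y$, let $D_g=U_g\setminus\bigcup_{g'<g}U_{g'}$. For every pair of scales $g\le G$, request both labels on $D_g\cap U_G$ at resolution $\sigma_g$. For $R=\{h=y\}$ and a scale $G$, put $B_g=R\cap D_g\cap U_G$ and
$$
\mathrm{score}(R,G)=\sum_{g\le G}\Big[\Big(\sqrt{\hat P_y(B_g)}-\sqrt{\sigma_g}\Big)_+^2-\Big(\sqrt{\hat P_{1-y}(B_g)}+\sqrt{\sigma_g}\Big)^2\Big].
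$$
This is a lower confidence bound for the benefit of predicting $y$ on $R\cap U_G$. Choose $(R,G)$ with the largest score. Predict $y$ on $R\cap U_G$, and $1-y$ on the rest of $W$.

## 4 Examples

### 4.1 Convex losses

Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$ of pseudo-dimension at most $d$. This means that the classifiers $h_f(x,t)=1\{t<f(x)\}$ have VC dimension at most $d$. Let the loss $\ell(t,y)\in[0,1]$ be convex and continuous in $t\in[0,1]$, with derivative $\ell'$. The response may now be arbitrary.

Convexity gives $\int_0^1|\ell'(t,y)|\,dt\le2$. Given a record $(x,y)$, draw $t$ with density $\frac12|\ell'(t,y)|$, and form the binary record with predictor $(x,t)$ and label $1\{\ell'(t,y)<0\}$. With the remaining probability, form a dummy record on which all classifiers are taken to be correct.

Given $(x,y)$, a classifier $h(x,t)$ errs with probability
$$
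\frac12\Big(\int_{\{t:\,h(x,t)=1\}}\ell'(t,y)\,dt+\ell(0,y)-\min_t\ell(t,y)\Big).
$$
For $h=h_f$ this equals $\frac12\big(\ell(f(x),y)-\min_t\ell(t,y)\big)$. For a general $h$, put $\hat f(x)=\int_0^1h(x,t)\,dt$. Since $\ell'$ is nondecreasing, the error of $h$ is at least that of $h_{\hat f}$. Hence the excess risk of $\hat f$ over $\mathcal F$ is at most twice the excess error of $h$.

### 4.2 Least squares and quantile regression

Under this reduction, a request on $A$ for label $b$ keeps $(x,y)$ with probability
$$
\frac12\int_0^1|\ell'(t,y)|\;1\big\{(x,t)\in A,\ \text{the label at }t\text{ is }b\big\}\,dt.
$$
For least squares, $|\ell'|$ is proportional to the absolute residual. For quantile regression at level $\tau$, it equals $\tau$ or $1-\tau$. These are the residual factors in the influence functions of [15]. The region found by the pilots takes the place of the leverage.

## 5 Error analysis

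The proofs are in the appendices.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ have VC dimension at most $d$, and let $K\ge2$, $\nu\in[0,1]$ and $\Delta\in(0,1/2]$. Then some $K$-stage design achieves $(\nu,\Delta)$, keeps at most*
$$
d\,M_K\,\big(K\log(1/\Delta)\big)^C
$$
*records, and reads at most $(d\bar\nu/\Delta^2)\,(K\log(1/\Delta))^C$ records. For $K=2$, its filters can be taken not to depend on $y$.*

**Theorem 2.** *For each $K\ge2$ there are constants $c_K>0$ and $d_K$ with the following property. For every $d\ge d_K$ there is a class of VC dimension at most $d$ such that, for all $\nu\in[0,1]$ and $0<\Delta\le c_K$, every $K$-stage design that achieves $(\nu,\Delta)$ and keeps at most $m$ records has*
$$
m\ge c_K\,d\,M_K.
$$

The lower bound explains the split $p+q=K+1$. The rare positive records are hidden behind layers of more common ones, and $p$ stages are needed to reach them. They lie in about $\nu/\Delta$ regions, of which typically only a few can be fitted. Telling these from the rest takes $q$ stages, because the budget is shared among all the regions. The two phases overlap in one stage.

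**Theorem 3.** *Let $d\ge1$, $0<\nu\le1/8$ and $0<\Delta\le\nu/32$. There is a class of VC dimension at most $d$ with the following property. If a design with any number of stages always outputs a member of the class, achieves $(\nu,\Delta)$ and keeps at most $m$ records, then $m\ge2^{-17}d\nu/\Delta^2$.*

**Corollary 4.** *In the setting of Section 4.1, suppose that some $f\in\mathcal F$ has $\mathbb E[\ell(f(X),Y)-\min_t\ell(t,Y)]\le\nu$. Then a $K$-stage design with the bounds of Theorem 1 outputs a function with expected excess risk at most $\Delta$. For the absolute loss, the lower bound of Theorem 2 also holds.*

The first claim follows from Section 4.1 and Theorem 1 with $\Delta/2$, after enlarging $C$. For the second, take binary responses. A $[0,1]$-valued prediction is then a randomized classifier whose error is its absolute loss.

## 6 Conclusion

The saving suggested by influence functions, a factor equal to the error rate, is available for every VC class without regularity assumptions. Formula (1) gives the worst-case cost of the pilots needed to realize it.

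We have not optimized the logarithmic factors or treated unknown $\nu$. The design searches over unions of classifiers, which may be expensive. Particular classes, and strongly convex losses, may allow smaller sub-samples.

## A Proof of the upper bound

### A.1 Proof of Lemma 1

We use the relative VC inequalities [3, Theorem 5.1]. Suppose that a family of events has at most $S'$ traces on any $2N$ points, and let $\hat P$ be the empirical measure of $N$ independent draws. Each of the ratios $(P-\hat P)/\sqrt P$ and $(\hat P-P)/\sqrt{\hat P}$ is at most $2\sqrt{\log(4S'/\delta)/N}$ over the whole family, with probability at least $1-\delta$. When both hold, the same quantity bounds $|\sqrt{\hat P}-\sqrt P|$.

By Sauer's lemma [13], $\mathcal H$ has at most $S=(2eN/d)^d$ traces on $2N$ points. The $k$-sets therefore have at most $1+(k+1)(2S+1)^k\le(7S)^k$ traces. Apply the inequalities for each $k$ with failure probability $\delta2^{-k}$, where $\delta=2^{-10L-1}$. The left side of (3) is then at most
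$$
2\sqrt{k\log(56S/\delta)/N}.
$$
We have $\log(56S/\delta)=O(d(L+\log C_0))$ and $N\ge C_0dL^3/\rho$. So (3) holds when $C_0$ is large.

Adding $s$ under both square roots does not increase their difference, which is at most $\sqrt{3s}/(30L)$. The ratio in (4) and its inverse are thus at most $(1+\sqrt3/(30L))^2\le\lambda$. ∎

### A.2 Proof of Lemma 2

An $i$-good pair has $k\mu\le\hat\alpha_i(B)\le1$. Hence $k_i$ is well defined, and $k_1\le1/\Delta\le2^{L-2}$. Goodness is also additive: if $(B,k)$ and $(B',k')$ are $i$-good and $B,B'$ are disjoint, then $(B\cup B',k+k')$ is $i$-good.

*Termination.* We show that $k_i\ge1$ implies $k_{i+1}<k_i/2$. Suppose instead that $k'=k_{i+1}\ge k_i/2$. Let $V$ and $V'$ be the unions chosen at steps $i$ and $i+1$, and put $B=V'\setminus V_i$.

On $W\setminus V_i$, the set $B$ coincides with the $k'$-set $V'$. On $W\setminus V_{i-1}$, it coincides with $V'\setminus V$, which is a $3k'$-set. So (4) applies at both steps, with $s=k'\mu$ and $s=k'\rho$. At the pair $(B,k')$, the numbers $a_i$ and $a_{i+1}$ are therefore within a factor $\lambda^2$ of each other, and so are $b_i$ and $b_{i+1}$. Since $\gamma_{i+1}=\lambda^4\gamma_i$,
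$$
a_i\ge\lambda^{-2}\,2\gamma_{i+1}k'\mu\ge2\gamma_ik'\mu,\qquad
b_i\le\frac{8\lambda^2}{\gamma_{i+1}}(\lambda^2a_i+k'\rho)\le\frac8{\gamma_i}(a_i+k'\rho).
$$
Thus $(B,k')$ is $i$-good. By additivity, so is $((V\cup V')\setminus V_{i-1},\,k_i+k')$. This contradicts the maximality of $k_i$. The procedure therefore stops by step $L$.

*Part (a).* At the stopping step, $(R\setminus V_{i-1},1)$ is not $i$-good. If the first condition fails, then $a_i<4\mu$, and (4) gives $\alpha(R\setminus U)+\mu\le4\lambda\mu\le5\mu$. If the second fails, then $b_i>4(a_i+\rho)$, and (4) gives
$$
\beta(R\setminus U)+\rho\ge4\lambda^{-2}\alpha(R\setminus U)+4\lambda^{-1}\rho\ge2\alpha(R\setminus U)+\rho.
$$
In both cases (a) holds.

*Part (b).* Let $(B,k)$ be the good pair chosen at some step. By (4), $\alpha(B)+k\mu\ge2k\mu/\lambda$, so $k\mu\le2\alpha(B)$. Hence
$$
\beta(B)\le8\lambda\big(\lambda(\alpha(B)+k\mu)+k\rho\big)\le30\,\alpha(B)(1+\rho/\mu).
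$$
The sets $B$ of the different steps are disjoint and cover $U$. Summing gives (b). ∎

### A.3 Proof of Theorem 1

First take the parameters as in Section 3, and run the design without quotas.

There are at most $K^2$ open cells over all stages, at most $2K$ closed sets and at most $L$ scales. So there are $O(K^2L^2)$ requests. We need each to be accurate on the set where it is placed and, in Section 3.2, on $W\setminus V_{i-1}$. These sets are determined by earlier stages, by the voting requests of the same stage, and by earlier steps of the same procedure. They are independent of the records that the request reads.

By Lemma 1, all these accuracy statements hold outside an event of probability $O(\Delta)$. Assume that they hold, and fix any $h^*\in\mathcal H$ with $\mathrm{err}(h^*)\le\nu$.

**Masses.** By (4), $h^*$ satisfies (5). The chosen $h$ therefore satisfies (5) too, and (4) gives $P_y(C\cap\{h\ne y\})\le4(\nu+\rho_{c_y})$. A point receives its $c$-th vote against $y$ in one of at most $K$ cells, each with $c_y=c-1$. Hence, at any time,
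$$
P_y(c_y\ge c)\le4K(\nu+\rho_{c-1})\le8K(\nu+\varepsilon^c).\tag{6}
$$
The outer inequality is trivial for $c=0$.

For a closed set $W$ with rare label $y$, (6) and (2) give $P_y(W)\le16K\nu$. Lemma 2(b) and $g\Delta\le\nu$ then give
$$
P_{1-y}(U_g^s)\le480K(\nu+g\,r_{s,g})\le480K\big(2\nu+(\varepsilon g)^{s-p+1}\big).\tag{7}
$$
On $T$, the two counts sum to $p+q-2$ and neither exceeds $p-1$. Both are therefore at least $q-1$. Since $K-p=q-1$, we obtain
$$
P(X\in T)=O(K)\,(\nu+\varepsilon^{q-1}),\qquad P(X\in U_g)=O(K)\,\big(\nu+(\varepsilon g)^{q-1}\big).\tag{8}
$$

**Size.** By (4), a request on $A$ for label $y$ at resolution $\rho$ keeps $O(\Lambda(1+P_y(A)/\rho))$ records. We check that $P_y(A)/\rho=O(K/\varepsilon)$ in every case. Recall that $J\le J^2\le1/\varepsilon$.

- *Voting.* By (6), the ratio is at most $8K(J+1/\varepsilon)$.
- *Shrinking in stage $s_0$.* The parent cell has $c_y=p-1$ and $c_{1-y}=s_0-p$. We have $\nu/g\ge\Delta=\rho_{p-1}$ and $r_{s_0,g}\ge\rho_{s_0-p}$. So the ratios are no larger than those for voting on that cell.
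- *Shrinking in a later stage.* For the rare label the ratio is at most $16KJ$. For the other label, (7) bounds it by $O(K)(\nu+(\varepsilon g)^{s-p})/r_{s,g}=O(K)(J+1/\varepsilon)$.
- *Final stage.* Use (8), the bound $\nu/\sigma_g\le J^2$, and
$$
\frac{(\varepsilon g)^{q-1}}{\sigma_g}=\frac{\varepsilon^{q-1}g^{q-2}J^2}{\nu}\le\frac{(\varepsilon J)^q}{\varepsilon\nu}\le\frac1\varepsilon,
$$
which holds because $q\ge2$.

We can thus give each request a quota of order $K\Lambda/\varepsilon$ without changing the run on the accuracy event. The design keeps $O(K^3L^5dM_K)$ records. Every resolution is at least $\Delta^2/\nu$, so it reads $O(K^2L^5d\nu/\Delta^2)$ records.

**Error on $T$.** By (3) for the two labels, the square roots of the estimated and true errors on $T$ differ by at most $\sqrt{\sigma_1}$ for every $h$. The excess over $h^*$ on $T$ is therefore at most $4\sqrt{\nu\sigma_1}+4\sigma_1\le8\Delta$.

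**Error on a closed set.** Let $W$ have rare label $y$. Define $\alpha,\beta$ as in Section 3.2, and put $\Gamma=\alpha-\beta$. Predicting $y$ on $A$ and $1-y$ on the rest of $W$ has error $\alpha(W)-\Gamma(A)$ on $W$. By (3),
$$
0\le\Gamma(R\cap U_G)-\mathrm{score}(R,G)\le4\sum_{g\le G}\Big(\sqrt{\alpha(B_g)\sigma_g}+\sqrt{\beta(B_g)\sigma_g}+\sigma_g\Big).\tag{9}
$$

Let $R^*=\{h^*=y\}$. The sets $U_g^{s-1}\setminus U_g^s$ partition $W\setminus U_g$. Summing Lemma 2(a) over the stages gives
$$
\alpha(R^*\setminus U_g)\le\tfrac12\beta(R^*\setminus U_g)+4K\nu/g.
$$
Consequently,
$$
\Gamma(R^*\setminus U_g)>0\quad\Longrightarrow\quad\beta(R^*\setminus U_g)<\alpha(R^*\setminus U_g)\le8K\nu/g.\tag{10}
$$
Let $G$ be the smallest scale with $\Gamma(R^*\setminus U_G)\le0$, or $G=J$ if there is none. In either case,
$$
\Gamma(R^*\cap U_G)\ge\Gamma(R^*)-8K\Delta.
$$

Consider the sets $B_g$ for the pair $(R^*,G)$. If $1<g\le G$, then $B_g\subseteq R^*\setminus U_{g/2}$. By (10), $\alpha(B_g)$ and $\beta(B_g)$ are at most $16K\nu/g$. The same bound holds for $g=1$, because $\alpha(W)\le16K\nu$ and $\beta(R^*)\le\mathrm{err}(h^*)\le\nu$.

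Now $(\nu/g)\sigma_g=\Delta^2$ and $\sigma_g\le\Delta$. So the right side of (9) is $O(\sqrt K\,L\Delta)$ for this pair. The selected pair has at least as large a score, and by (9) its value of $\Gamma$ is at least its score. The excess over $h^*$ on $W$ is therefore $O(KL\Delta)$.

**Conclusion.** Sum over $T$ and the closed sets, and add the probability of inaccuracy. The accuracy event does not depend on $h^*$, so the expected excess over $\inf_{\mathcal H}\mathrm{err}$ is $O(K^2L\Delta)$.

For general $(\nu,\Delta)$, run the design with noise bound $\bar\nu$ and a target $\Delta'$ that is a small constant times $\Delta/(K^2\log(K/\Delta))$. Adjust $\Delta'$ by a factor of at most two so that $\bar\nu/\Delta'$ is a power of two. This multiplies $M_K$ and $\bar\nu/\Delta^2$ by at most $(\Delta/\Delta')^2$, which gives the stated bounds.

Finally let $K=2$, so that $p=1$ and $\varepsilon\le\Delta$. Let every request keep both labels. In stage 1 all resolutions are at least $\Delta\ge\varepsilon$. In stage 2 the bound (8) already covers both labels. The size bound is therefore unchanged. ∎

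## B Proofs of the lower bounds

### B.1 The first term

**Lemma 3.** *Let $P$ and $P'$ agree except on two records $z_1,z_2$. Suppose that both distributions give each of these a mass in $[(1-\gamma)w,(1+\gamma)w]$, where $\gamma\le1/2$. For any design, the Kullback–Leibler divergence of its observations under $P$ from those under $P'$ is at most $32\gamma^2\,\mathbb E_P[\text{number of kept records equal to }z_1\text{ or }z_2]$.*

*Proof.* Consider one record read by a filter whose quota is not yet filled, and put $\pi_i=\pi(z_i)$. The outcome is a kept record or a rejection.

In the $\chi^2$ divergence between the two laws of the outcome, the kept records contribute at most $8\gamma^2w(\pi_1+\pi_2)$. The two probabilities of rejection differ by at most $2\gamma w|\pi_1-\pi_2|$, and each is at least
$$
\tfrac w2(2-\pi_1-\pi_2)\ge\tfrac w2|\pi_1-\pi_2|.
$$
So rejection contributes at most $8\gamma^2w|\pi_1-\pi_2|$.

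The total is at most $16\gamma^2w(\pi_1+\pi_2)$, which is at most $32\gamma^2$ times the probability of keeping $z_1$ or $z_2$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, and the chain rule finishes the proof. ∎

**Lemma 4.** *Suppose that $\mathcal H$ realizes every labeling of $x_1,\dots,x_D$ while predicting $0$ at another point $x_0$. If $16\Delta\le\nu\le1$, then any design that achieves $(\nu,\Delta)$, with any number of stages, has $m\ge2^{-14}D\nu^2/\Delta^2$.*

*Proof.* Put $w=\nu/(2D)$ and $\gamma=8\Delta/\nu$. Draw independent uniform signs $\xi_a$. Give $(x_a,1)$ mass $w(1+\gamma\xi_a)$ and $(x_a,0)$ mass $w(1-\gamma\xi_a)$. Put the remaining mass on $(x_0,0)$. The best error is at most $\nu$, and each wrongly guessed sign costs $8\Delta/D$.

By Lemma 3, the divergence caused by flipping $\xi_a$ is at most $32\gamma^2m/D$ on average over $a$ and $\xi$. If $m<2^{-14}D\nu^2/\Delta^2$, this is at most $1/8$. By Pinsker's inequality, the average total variation distance is then at most $1/4$. The expected fraction of wrong signs is at least $3/8$, so the expected excess is at least $3\Delta$. This is a contradiction. ∎

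### B.2 Proof of Theorem 2

**The class.** For a prime $Q$, let $Z=\mathbb F_Q^K$, and take $D$ disjoint *blocks*, each a copy of $Z\times Z$. In each block, a classifier predicts $1$ on a set $E\setminus E'$, where $E$ and $E'$ are unions of at most $K$ affine subspaces. Let $\mathcal H$ be the union of these classes over all primes. Different primes have disjoint domains, and each classifier is zero outside its own domain.

A set shattered by affine subspaces is affinely independent, so it has at most $2K+1$ points. By Sauer's lemma, the class on one block has VC dimension at most some $d_K$ that does not depend on $Q$. A set shattered by $\mathcal H$ lies in the domain of a single prime. Taking $D=\lfloor d/d_K\rfloor$ therefore gives VC dimension at most $d$. Lemma 4 applies to $\mathcal H$ with this $D$.

**The parameters.** Define
$$
M_0=\min_{p+q=K+1}\max\Big(\Delta^{-1/p},\frac{\bar\nu^{1-1/q}}\Delta\Big),\quad
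\varepsilon=\frac{1600}{M_0},\quad\mu=20\Delta,\quad J=\max\Big(1,\Big\lfloor\frac\nu{2\mu}\Big\rfloor\Big).
$$
Then $\bar\nu/(80\Delta)\le J\le\bar\nu/\Delta$ and $M_K\le\bar\nu^2/\Delta^2+2M_0$. Lemma 4 handles the term $\bar\nu^2/\Delta^2$ when $\nu\ge16\Delta$. Otherwise that term is at most $256M_0$. It remains to prove $m\ge c_KdM_0$.

Suppose first that $\varepsilon J>1/2$. Then $\Delta^{-1/K}\le M_0<3200\,\bar\nu/\Delta$. For small $\Delta$ this forces $\nu\ge16\Delta$, and Lemma 4 gives the claim. So assume that $\varepsilon J\le1/2$ and $\mu\le1$.

For every split $p+q=K+1$, the definition of $\varepsilon$ gives either $\varepsilon^p\ge\mu$ or $(\varepsilon J)^q\ge20\bar\nu\ge J\mu$. Let $t$ be the largest integer in $[0,K-1]$ with $\varepsilon^t\ge\mu$, and put $u=K-t$. Then
$$
\mu\le\varepsilon^t,\qquad\mu\le\varepsilon(\varepsilon J)^{u-1}.\tag{11}
$$
For $t<K-1$, the second inequality comes from the split $(t+1,u)$. For $t=K-1$, it follows from the first.

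Put $\theta=1/(100K)$. Fix a design with $1\le m\le\theta^2D/\varepsilon$. We show that it does not achieve $(\nu,\Delta)$, which proves the theorem. The same argument covers $m=0$. Put $N=100J\max(m,1)$. Below, $o(1)$ refers to $Q\to\infty$ with everything else fixed.

**The prior.** A *random $e$-flat* is the family $(Av+b)_{v\in\mathbb F_Q^e}$ in $Z$, where the matrix $A$ and the vector $b$ are uniformly random. Its $Q^e$ points are uniform and pairwise independent, and they form an affine subspace.

Each block has $J$ *regions* $\{z_j\}\times Z$, with $z_j$ uniform. Region $j$ also has $N$ points $\zeta_{j,1},\dots,\zeta_{j,N}\in Z$. With probability $1/J$ the region is *easy*, and these points all equal one uniform point. Otherwise it is *hard*, and they are independent and uniform. The block contains the following components, each uniform on the listed family of points.

| Component | Label | Points | Weight | Due at stage |
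|---|---|---|---|---|
| background | 0 | $Z\times Z$ | $1$ | $0$ |
| $A_i$, $1\le i\le t$ | 1 | (random $(t+1-i)$-flat) $\times\,Z$ | $\varepsilon^{i-1}$ | $i$ |
| $S_j$ | 1 | $\{z_j\}\times Z$ | $\mu$ | $t+1$ |
| $B_{j,r}$, $1\le r<u$ | 0 | $\{z_j\}\,\times$ (random $(u-r)$-flat) | $\varepsilon(\varepsilon J)^{r-1}$ | $t+1+r$ |
| $B_{j,u}$ | 0 | $\{z_j\}\times(\zeta_{j,1},\dots,\zeta_{j,N})$ | $\mu$ | $K+1$ |

All the random choices are independent, within and across blocks. By (11) and $\varepsilon J\le1/2$, the weights in a block sum to a fixed number $\omega\in[1,5]$. Let $P$ be the mixture of all the components, with the weights divided by $\omega D$.

Define $h^*\in\mathcal H$ as follows. In each block it predicts $1$ on the $A_i$. If the block has an easy region, choose one, say $j$. Then $h^*$ also predicts $1$ on that region, except on the points of $B_{j,1},\dots,B_{j,u}$.

With probability $1-o(1)$, the $z_j$ in each block are distinct and avoid the flats of the $A_i$. Every flat occupies a fraction at most $1/Q$ of $Z$. On this event, therefore,
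$$
\mathrm{err}(h^*)\le\frac\mu\omega\big(J-\text{fraction of blocks with an easy region}\big)+o(1).\tag{12}
$$
The expected fraction is at least $1-1/e>0.6$.

If $J\ge2$, (12) is at most $\nu/2+o(1)\le\nu$. If $J=1$, it is $o(1)$. In that case we relabel the mass on which $h^*$ errs. This changes the expected error of the design by $o(1)$, since it reads a bounded number of records. So in both cases it suffices to prove
$$
\mathbb E\,\mathrm{err}(\hat h)\ge\frac\mu\omega(J-0.2)-o(1),\tag{13}
$$
because the mean excess is then at least $0.4\mu/5-o(1)>\Delta$.

**Larger flats hide smaller ones.** We use the following fact. For any $f:Z\to[0,1]$ and $e\ge1$, there is a function $f'$ with $0\le f'\le f$ such that:

- (i) $f'\ne f$ on at most a fraction $Q^{1/2-e}$ of $Z$;
- (ii) with probability at least $1-4Q^{-1/2}$, the mean of $f$ over a random $e$-flat is at least half the mean of $f'$ over $Z$.

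To see this, put $\kappa=Q^{1/2-e}$. Choose $\tau$ with $\Pr(f>\tau)\le\kappa\le\Pr(f\ge\tau)$ under the uniform law, and set $f'=\min(f,\tau)$. Then (i) holds, $\mathbb Ef'\ge\kappa\tau$, and $\mathrm{Var}f'\le\tau\,\mathbb Ef'$. Part (ii) is trivial if $\mathbb Ef'=0$. Otherwise, by pairwise independence and Chebyshev's inequality, it fails with probability at most $4/(\kappa Q^e)$.

By (i), any $O(Q^{e-1})$ uniformly distributed points all satisfy $f=f'$ with probability $1-o(1)$.

**Masked runs.** Regard a filter with quota $k$ as $k$ *slots*. Each slot runs on its own unending stream and returns the first accepted record and its position, or nothing if no record is ever accepted. The observations of the design can be simulated from these results. There are at most $m$ slots.

For a slot with function $\pi$, the *rate* of a component is its weight times the mean of $\pi$ under it. The returned record comes from each component with probability proportional to its rate.

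Fix a block $a$ and a region $j$ in it. Among the components $A_1,\dots,A_t,S_j,B_{j,1},\dots,B_{j,u}$ of this block, call those due after stage $s$ *late* at stage $s$. The *masked run* uses the same streams and random choices as the real run, but rejects every record generated by a late component. The runs *diverge at $s$* if $s$ is the first stage in which a slot of the real run returns a late record. Until then they are identical.

For each slot in stage $s$ of the masked run, define two rates and a number $\delta_s$.

- If $s\le t+1$, let $\mathrm{own}$ be the rate of the background of block $a$, plus the rate of its $A_s$ when $s\le t$. Let $\mathrm{other}$ be the total rate of the other blocks. Put $\delta_s=\varepsilon$.
- If $s=t+1+r$ with $r\ge1$, let $\mathrm{own}$ be the rate of $B_{j,r}$. Let $\mathrm{other}$ be the total rate of all components except $S_j,B_{j,1},\dots,B_{j,u}$ of block $a$. Put $\delta_s=\varepsilon J$.

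Let $e_s$ be the sum of $\mathrm{own}/(\mathrm{own}+\mathrm{other})$ over the slots of stage $s$, with $0/0=0$.

**Claim 1.** *Conditionally on whether region $j$ is easy or hard,*
$$
\Pr(\text{the runs diverge at }s,\ e_s\le\theta/\delta_s)\le4\theta+o(1).
$$

*Proof.* The masked filters of stage $s$ are independent of the flats of $A_i$ and $B_{j,r}$ that are due at stage $s$ or later, and of the points $\zeta_{j,i}$. For $s\le t+1$ they are also independent of $z_j$. Let $\mathcal G$ consist of the masked history, these filters, the type of the region, and the locations of the components that enter $\mathrm{own}$ and $\mathrm{other}$. Then $e_s$ is determined by $\mathcal G$. Fix a slot.

Suppose that $s\le t+1$. By (11), the late components with label $0$ have total weight at most $2\varepsilon$. Given $\mathcal G$, each of their points is uniform on the block. Their expected total rate is thus at most $2\varepsilon$ times the rate of the background.

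For $s\le t$ there are also late components with label $1$. By (11), their total weight is at most $2\varepsilon$ times the weight of $A_s$. They use $O(Q^{t-s})$ first coordinates, each uniform given $\mathcal G$. Apply the fact above with $e=t+1-s$, where $f(z)$ is the mean of $\pi(\cdot,1)$ over $\{z\}\times Z$. With probability $1-o(1)$, replacing $f$ by $f'$ does not change the rates of these components. When (ii) holds, their modified rates have conditional expectation at most $4\varepsilon$ times the rate of $A_s$.

Suppose instead that $s=t+1+r$. By (11), the late components have total weight at most $2\varepsilon J$ times the weight of $B_{j,r}$. They use $O(Q^{u-r-1})$ second coordinates, each uniform given $\mathcal G$. Apply the fact in the same way, with $e=u-r$ and $f(z)=\pi((z_j,z),1)$.

In all cases we obtain a random variable $\mathrm{late}'\ge0$ that equals the total late rate with probability $1-o(1)$ and satisfies
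$$
\mathbb E[\mathrm{late}'\mid\mathcal G]\le4\delta_s\,\mathrm{own}.
$$
Here we set $\mathrm{late}'=0$ when (ii) fails, an event determined by $\mathcal G$.

If the runs agree before stage $s$, the slot returns a late record with probability at most $\mathrm{late}/(\mathrm{late}+\mathrm{own}+\mathrm{other})$, where $\mathrm{late}$ is the total late rate. With $\mathrm{late}'$ in its place, this ratio has conditional expectation at most $4\delta_s\,\mathrm{own}/(\mathrm{own}+\mathrm{other})$. Drop the requirement that the runs agree before $s$, and sum over the at most $m$ slots on the event $e_s\le\theta/\delta_s$. This proves the claim. ∎

**Claim 2.** *On average over $(a,j)$,*
$$
\Pr(\text{no divergence before }s,\ e_s>\theta/\delta_s)\le\theta.
$$

*Proof.* Let $s\le t+1$. In the real run, consider the expected number of slots of stage $s$ filled from block $a$, given $P$ and the filters. These numbers sum to at most $m$ over the blocks.

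If there has been no divergence, the number for block $a$ is at least $e_s$. This is because the total rate of the block is at least $\mathrm{own}$, and $x/(x+\mathrm{other})$ is nondecreasing in $x$. By Markov's inequality, the average probability is at most $m\varepsilon/(D\theta)\le\theta$.

For $s>t+1$, use the $DJ$ regions in place of the $D$ blocks. The bound is then $m\varepsilon J/(DJ\theta)\le\theta$. ∎

Let $\mathcal E$ be the event that $e_s>\theta/\delta_s$ for some $s$. At the first such $s$, either the runs still agree, or they diverged at an earlier stage covered by Claim 1. So $\Pr(\mathcal E)\le5K\theta+o(1)$ on average over $(a,j)$.

The masked run never uses $B_{j,u}$, so $\mathcal E$ is independent of the type of region $j$. Using Claim 1 again gives, on average over $(a,j)$,
$$
\Pr(\text{the runs diverge}\mid j\text{ is easy})\le9K\theta+o(1)=0.09+o(1).\tag{14}
$$

**The error of the design.** Let $X_{a,j}\in[0,2]$ be the sum of the error rates of $\hat h$ under the components $S_j$ and $B_{j,u}$ of block $a$. Then
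$$
\mathrm{err}(\hat h)\ge\frac\mu{\omega D}\sum_{a,j}X_{a,j}.
$$
In the masked run, each $\zeta_{j,i}$ is uniform and independent of $\hat h$ and $z_j$. The two components have opposite labels, so $X_{a,j}$ has mean exactly $1$ in that run, for either type. By (14), in the real run $\mathbb E[X_{a,j}\mid\text{easy}]\ge1-0.18-o(1)$ on average over $(a,j)$.

For a hard region, mask only the records generated from a single index $i$ of $B_{j,u}$. By symmetry among the $N$ indices, the real run returns such a record with probability at most $m/N$. In this new masked run, $\zeta_{j,i}$ is independent of $\hat h$ and $z_j$. Averaging over $i$ gives
$$
\mathbb E[X_{a,j}\mid\text{hard}]\ge1-2m/N\ge1-0.02/J.
$$

A region is easy with probability $1/J$. Hence
$$
\frac1D\sum_{a,j}\mathbb EX_{a,j}\ge J-0.18-0.02-o(1),
$$
which is (13). ∎

### B.3 Proof of Theorem 3

Let $N=\lceil1/(2\nu)\rceil$, so that $4\le N\le1/\nu$. Take points $x_{a,j}$ and $x'_{a,j}$ for $a\le d$ and $j\le N$. Each has label $0$ and mass $w=1/(2Nd)$. A classifier chooses one index $j_a$ for each $a$, and predicts $1$ exactly at the points $x_{a,j_a}$. This class has VC dimension at most $d$.

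Put $\gamma=16N\Delta\le1/2$. Independently for each $a$, with probability $1/2$, choose $j$ uniformly and move mass $\gamma w$ from $x_{a,j}$ to $x'_{a,j}$. Every classifier has error at most $dw\le\nu$. Each perturbed $a$ for which the design chooses the wrong index costs $\gamma w$.

Given the other groups, compare group $a$ unperturbed with group $a$ perturbed at $j$. Each group is unperturbed with probability $1/2$. So by Lemma 3, the divergence is at most $64\gamma^2m/(dN)$ on average over $a$, $j$ and the other groups.

When group $a$ is unperturbed, the design chooses $j$ with probability $1/N$ on average over $j$. By Pinsker's inequality, it finds the perturbed index with average probability at most
$$
\frac1N+\sqrt{\frac{32\gamma^2m}{dN}}.
$$
If $m\le dN/(512\gamma^2)$, this is at most $1/2$, and the expected excess is at least $\gamma wd/4=2\Delta$. Hence
$$
m>\frac{dN}{512\gamma^2}=\frac{d}{2^{17}N\Delta^2}\ge\frac{d\nu}{2^{17}\Delta^2}.\qquad∎
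$$
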